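# Range restriction in smooth backfitting: sharp bounds on concurvity and on the speed of convergence for Gaussian functional predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional principal component scores are unbounded, so smooth backfitting on such scores is carried out on a box and works with their distribution conditioned on that box. Conditioning can make independent scores dependent. We ask whether it can create concurvity, and whether it can slow down the algorithm. For jointly Gaussian scores with nonsingular correlation matrix $R$, the first answer is no. On every box and in every dimension, the variance of an additive function is at least $\lambda_{\min}(R)$ times the sum of the variances of its components, and this constant is optimal. The second answer is yes. For two jointly Gaussian predictors with $D$ scores in all and canonical correlations at most $\rho\in(0,1)$, the population backfitting cycle has convergence factor at most $\rho^2$ on the whole space. Its worst factor over such predictors and all boxes is $1-\Theta((\log D)^{-2})$. Under an explicit sample size condition, the concurvity bound carries over, up to a small error, to the equations built from estimated scores. There the sample correlation matrix replaces $R$, and no separation of eigenvalues is needed.

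*Keywords:* additive model; concurvity; errors in predictors; functional principal component; smooth backfitting; truncated normal distribution

## 1. Introduction

Little is known about how the range of estimation affects the stability of smooth backfitting. This paper determines the effect for Gaussian predictors. The question comes from the additive functional score model of Han, Müller and Park [10],

$$E(Y\mid X_1,\dots,X_d)=f_0+\sum_{j=1}^d\sum_{k=1}^{L_j}f_{jk}(\xi_{jk}), \tag{1}$$

in which $\xi_{jk}$ is the $k$th functional principal component (FPC) score of the random function $X_j$. For one Gaussian predictor the scores are independent, and marginal smoothing suffices [14]. For several predictors, [10] applies the smooth backfitting method of [12]. As the scores are unbounded, it keeps only the subjects whose estimated score vector falls in a box $I$. The same device is used in [11].

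The design distribution is then the conditional law of the scores given $I$. This law is not Gaussian, and under it even the scores of a single predictor are in general dependent. Theorem 1 of [10] gives a unique solution and geometric convergence with some factor below one. Its proof rests on a compactness argument, which does not show how the constants depend on $I$ or on the number of scores $D=L_1+\dots+L_d$.

The relevant notion is concurvity [4, 8], the near cancellation of component functions in their sum. It is measured by the largest $m$ such that $\operatorname{Var}(\sum f_{jk})\ge m\sum\operatorname{Var}(f_{jk})$ for all components. Stone [17] bounded $m$ for densities that are bounded above and below on a box, with a constant that decays geometrically in $D$. In high-dimensional smooth backfitting, related inequalities are verified under mixing conditions [13].

The closest result is due to Guo and Zhang [9]. For pairwise Gaussian vectors, they showed that the ratio $\operatorname{Var}(\sum f_{jk})/\sum\operatorname{Var}(f_{jk})$ lies between the extreme eigenvalues of the correlation matrix. They use Hermite expansions, which are not available after conditioning. We show that for jointly Gaussian vectors their lower bound survives conditioning on any box without loss. Their upper bound does not survive, but it has a dimension-free replacement. We also show that the box can slow down backfitting by a factor of order $(\log D)^2$, and by no more.

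The variance bounds use the Bochner identity, in the manner of [2, 6], together with the idea of bounding a variance from below through integration by parts [5]. Logarithmic losses in the Gauss–Seidel method were found by Oswald [15], who used triangular truncation and Toeplitz examples. We use both ideas. What is new in that part is that a box produces the loss in a design that is otherwise free of it.

Section 2 sets up the operators, and Section 3 states the results. Section 4 gives illustrations, and Section 5 contains the proofs.

## 2. Methodology

### 2.1. Range of estimation

Let $Z=(Z_1,\dots,Z_D)$, $D\ge2$, be the standardized scores, listed predictor by predictor, and let $R$ be their correlation matrix. A *box* is a product $I=I_1\times\dots\times I_D$ of closed intervals with nonempty interiors, bounded or not. We write $P^I$ for the law of $Z$ given $Z\in I$, $p_k^I$ for its marginal densities, and $\operatorname{Var}_I$ for variance under $P^I$.

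Suppose that proxies $\hat Z^1,\dots,\hat Z^n$ for the score vectors are available. With a kernel $K$ and a bandwidth $h$, the method of [10] estimates $P^I$ by the law $\hat P^I$ on $I$ whose density is proportional to

$$\hat\omega(u)=\frac1n\sum_{i=1}^n\mathbb I(\hat Z^i\in I)\prod_{k=1}^DK_k(u_k,\hat Z^i_k),\qquad K_k(u,v)=\frac{K((u-v)/h)}{\int_{I_k}K((t-v)/h)\,dt}. \tag{2}$$

### 2.2. Concurvity of component functions

Let $\mu$ be a law on $\mathbb R^D$ with a density. Let $\mathcal H(\mu)$ be the Hilbert space of tuples $f=(f_1,\dots,f_D)$ of univariate functions with $Ef_k(Z_k)=0$ and $\|f\|^2=\sum_kEf_k(Z_k)^2<\infty$, where $Z\sim\mu$. Put $f_+=\sum_kf_k(Z_k)$ and

$$(Mf)_k=E(f_+\mid Z_k).$$

The operator $M$ is self-adjoint, and $\langle Mf,f\rangle=Ef_+^2$. The endpoints of its spectrum are

$$m_-(\mu)=\inf_{f\ne0}\frac{Ef_+^2}{\|f\|^2}\le1,\qquad m_+(\mu)=\sup_{f\ne0}\frac{Ef_+^2}{\|f\|^2}\ge1.$$

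The backfitting equations (10) and (13) of [10], with their constraints, have the form $Mf=\tilde f$ for $\mu=P^I$ and $\mu=\hat P^I$, respectively. Here $\tilde f$ is the tuple of centered marginal regressions. If $m_->0$, there is a unique solution, and an error in $\tilde f$ is amplified by at most $1/m_-$.

### 2.3. The backfitting cycle

Write $M=\mathrm{Id}+N+N^*$, where $N$ is the strictly lower triangular part of the $D\times D$ operator matrix $M$. One cycle updates the components in the order $1,\dots,D$. It maps the current error $e$ to $Te$, where

$$T=-(\mathrm{Id}+N)^{-1}N^*.$$

When $m_->0$, let $\|T\|$ be the operator norm with respect to $(Ee_+^2)^{1/2}$. After $r$ cycles,

$$\|T^re\|^2\le(m_+/m_-)\|T\|^{2r}\|e\|^2.$$

The *convergence factor* $\gamma(\mu)\le\|T\|$ is the spectral radius of $T$. The constant used in the proof of Theorem 1 of [10] is any number strictly between $\|T\|$ and $1$, for $\mu=P^I$. All these quantities are unchanged when coordinates are rescaled.

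## 3. Theoretical properties

### 3.1. Concurvity on a box

We first reduce the $D$-dimensional problem to univariate ones. Let $\mu$ have density $e^{-V}$ on the interior of a box, and assume the following.

(B1) $V$ is $C^2$ with bounded Hessian, $\nabla^2V\preceq\operatorname{diag}(\beta_1,\dots,\beta_D)$, and $\mu$ has finite second moments.

(B2) The marginal densities are $e^{-V_k}$, where $V_k$ is $C^2$ and $V_k''\ge\alpha_k$ for a real number $\alpha_k\le\beta_k$. They satisfy the Poincaré inequalities $\operatorname{Var}\psi(Z_k)\le c_kE\psi'(Z_k)^2$.

**Proposition 1.** *Under* (B1) *and* (B2), *every $f\in\mathcal H(\mu)$ satisfies*

$$Ef_+^2\ge\sum_{k=1}^D\frac{Ef_k(Z_k)^2}{1+(\beta_k-\alpha_k)c_k}.$$

Neither convexity of $V$ nor a lower bound on the joint density is required. For Gaussian scores the proposition is sharp. Define

$$\kappa(R)=\lambda_{\max}(R)\max_k(R^{-1})_{kk}.$$

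**Theorem 1.** *Let $Z\sim\mathcal N(0,R)$ with $R$ nonsingular.*

(i) *Let $\theta_1,\dots,\theta_D\ge0$. The inequality*

$$\operatorname{Var}_I\Big(\sum_kf_k(Z_k)\Big)\ge\sum_k\theta_k\operatorname{Var}_If_k(Z_k) \tag{3}$$

*holds for all boxes and all square integrable $f_k$ if and only if $R\succeq\operatorname{diag}(\theta_1,\dots,\theta_D)$. The same is true if only bounded boxes are admitted. In particular, $\inf_Im_-(P^I)=\lambda_{\min}(R)$.*

(ii) *For every box, $m_+(P^I)\le\kappa(R)$.*

Thus any inequality of the form (3) that holds for linear components on the whole space holds for all components on all boxes. For example, take $\theta_k=1/(R^{-1})_{kk}$ and the other weights zero. This shows that the classical variance inflation factor $(R^{-1})_{kk}$ bounds its nonparametric analogue on every box.

Part (ii) is an instance of approximate tensorization for log-concave laws, for which see [1]. We include a short proof for completeness.

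### 3.2. Speed of the backfitting algorithm

For $d=2$ and $0<\rho<1$, let $\mathcal R(D,\rho)$ be the set of $D\times D$ matrices

$$R=\begin{pmatrix}\mathrm{Id}&R_{12}\\R_{12}^\top&\mathrm{Id}\end{pmatrix},\qquad\|R_{12}\|\le\rho.$$

These are the score correlation matrices of pairs of predictors whose retained scores have canonical correlations at most $\rho$. They satisfy $\lambda_{\max}(R)\le1+\rho$ and $(R^{-1})_{kk}\le1/(1-\rho^2)$, and

$$\lambda_{\min}(R)\ge1-\rho,\qquad\kappa(R)\le1/(1-\rho). \tag{4}$$

**Theorem 2.** *Let $Z\sim\mathcal N(0,R)$ with $R$ nonsingular.*

(i) *For every box and any number of predictors, the operator $T$ of $P^I$ satisfies*

$$\|T\|^2\le1-\frac{\lambda_{\min}(R)}{\big(1+\frac12\{\kappa(R)-\lambda_{\min}(R)\}\lceil\log_2D\rceil\big)^2}.$$

(ii) *If $R\in\mathcal R(D,\rho)$ and $I=\mathbb R^D$, then $\gamma(P^I)\le\rho^2$. In contrast, let $\Gamma(D,\rho)$ be the supremum of $\gamma(P^I)$ over $R\in\mathcal R(D,\rho)$ and bounded boxes. There are positive constants $c_\rho,C_\rho$ such that, for all $D\ge2$,*

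$$\frac{c_\rho}{(\log D)^2}\le1-\Gamma(D,\rho)\le\frac{C_\rho}{(\log D)^2}.$$

(iii) *The supremum of $m_+(P^I)$ over $D$, $R\in\mathcal R(D,\rho)$ and bounded boxes lies between $1/(1-\rho^2)$ and $1/(1-\rho)$.*

Since $\lambda_{\max}(R)<2$ on $\mathcal R(D,\rho)$, part (iii) shows that the upper bound of [9] can fail on a box by an arbitrarily large factor.

The slow examples in (ii) use boxes that are thin in the scores of the second predictor. For the norm $\|T\|$, the same loss occurs with intervals of any fixed length, as shown at the end of Section 5.3.

The loss is due to cyclic updating. By Theorem 1, the simultaneous update $f\mapsto f+(\tilde f-Mf)/\kappa(R)$ contracts by the factor $1-\lambda_{\min}(R)/\kappa(R)$ on every box.

### 3.3. Smooth backfitting with errors-in-variables

We now pass from $P^I$ to $\hat P^I$, with $n\ge3$, under the following condition.

(B3) $K$ is a symmetric Lipschitz probability density supported on $[-1,1]$. The bandwidth satisfies $h\le1$, and the sides of $I$ have lengths in $[2h,w]$, where $w\ge1$.

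For $Z\sim\mathcal N(0,R)$ and $\delta>0$, put

$$q(R)=\min_k\inf_{u\in I_k}P(Z\in I)\,p_k^I(u),\qquad\eta(R,\delta)=\frac{Dw(D+h^{-1})\delta}{q(R)}.$$

**Theorem 3.** *Assume* (B3). *Let $Z^1,\dots,Z^n$ be independent $\mathcal N(0,R)$ vectors with $\lambda_{\min}(R)\ge\lambda_0>0$. Let $\delta\ge(\log n/n)^{1/2}$ and $\eta=\eta(R,\delta)$. There is a constant $C$, depending only on $\lambda_0$ and $K$, with the following property. If $C\eta\le1$, then with probability at least $1-1/n$,*

$$m_-(\hat P^I)\ge\lambda_{\min}(R)-C\eta,\qquad m_+(\hat P^I)\le(1+C\eta)\kappa(R), \tag{5}$$

*simultaneously for all proxies with $\max_{i,k}|\hat Z^i_k-Z^i_k|\le\delta$.*

Estimated FPC scores need not be close to the true ones when eigenvalues are close or tied. They are, however, close to a different Gaussian sample, and this is enough.

Let $\hat Z^i$ now be the empirical FPC scores, computed from the same $n$ subjects and standardized so that $\hat R=n^{-1}\sum_i\hat Z^i\hat Z^{i\top}$ has unit diagonal. Let $\mathcal C$ be the $\sigma$-field generated by the sample auto- and cross-covariance surfaces. The empirical eigenfunctions are chosen to be $\mathcal C$-measurable, so $\hat R$ is $\mathcal C$-measurable.

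**Theorem 4.** *Assume* (B3) *and $D<n$. Let the subjects be independent copies of a fully observed, jointly Gaussian $(X_1,\dots,X_d)$, where $X_j$ has at least $L_j$ positive eigenvalues. For each $\lambda_0>0$ there is a constant $C=C(\lambda_0,K)$ with the following property. On the event where $\lambda_{\min}(\hat R)\ge\lambda_0$ and*

$$\hat\eta:=\eta\big(\hat R,(D/n)^{1/2}\log n\big)\le1/C,$$

*the bounds* (5) *hold with $\hat R,\hat\eta$ in place of $R,\eta$, with conditional probability at least $1-2/n$ given $\mathcal C$.*

When these bounds hold and $C\hat\eta<\lambda_0$, the empirical backfitting equations have a unique solution, and Lemma 1 below gives an explicit rate for the algorithm. Both are certified by the ordinary correlation matrix of the estimated scores. The theorem concerns these equations and their solution by backfitting. It does not assert consistency for the components in (1) when eigenvalues are tied.

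The number of scores may grow. Take $I=[-t,t]^D$ with $t^2=4\lambda_0^{-1}\log(4D)$. If $\lambda_{\min}(\hat R)\ge\lambda_0$, inequality (7) below gives $q(\hat R)\ge(8\pi)^{-1/2}(4D)^{-2/\lambda_0}$. With $h\asymp n^{-1/5}$, it follows that $\hat\eta\to0$ when $D\le n^a$ for a fixed $a<3\lambda_0/(15\lambda_0+20)$.

## 4. Illustrations

In the simulation design of [10], there are four Gaussian scores, and the range is $[-2,2]^4$ before standardization. Comparison with the uniform distribution gives $m_-\ge\inf_Ip/\sup_Ip$, where $p$ is the joint density. This ratio is below $1/300$.

The first canonical correlation in that design is about $0.539$, and the largest variance inflation factor is about $1.268$. Theorem 1 therefore gives $m_-\ge0.46$ and $m_+\le1.96$, for this box and for every other. It also shows that each component function keeps at least 78% of its variance after the best additive fit in the other scores is removed.

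The range must be both a product and convex. If independent $Z_1,Z_2$ are conditioned on the convex set $|Z_1-Z_2|\le\epsilon$, the additive function $Z_1-Z_2$ shows that $m_-\le\epsilon^2$. If positively correlated $Z_1,Z_2$ are conditioned on the product set where $t\le|Z_k|\le t+1$ for $k=1,2$, their signs agree with probability tending to one as $t\to\infty$. The function $\operatorname{sign}Z_1-\operatorname{sign}Z_2$ then shows that $m_-\to0$.

## 5. Technical details

### 5.1. Preliminary results

**Lemma 1.** *If $m_->0$, then*

$$\frac{m_-}{\|\mathrm{Id}+N\|^2}\le1-\|T\|^2\le\frac{m_+}{\|\mathrm{Id}+N\|^2},\qquad\|N\|\le\frac{m_+-m_-}2\lceil\log_2D\rceil, \tag{6}$$

*where the norms of $N$ and $\mathrm{Id}+N$ are taken in $\mathcal H(\mu)$.*

**Proof.** Let $s=e-Te$, so that $(\mathrm{Id}+N)s=Me$. The $k$th update subtracts from the current error sum its conditional expectation given $Z_k$, which is $s_k$. By Pythagoras' theorem, $Ee_+^2-E(Te)_+^2=\|s\|^2$. Also $m_-Ee_+^2\le\|Me\|^2\le m_+Ee_+^2$. The map $e\mapsto s$ is a bijection, so the first claim follows.

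For the second, halve the index set repeatedly. This writes $N$ as a sum of at most $\lceil\log_2D\rceil$ operators, each a direct sum of off-diagonal blocks of $M$. Such a block is also a block of $M-\frac12(m_++m_-)\mathrm{Id}$, so its norm is at most $\frac12(m_+-m_-)$. ∎

**Lemma 2.** *Let $Z\sim\mu$. Given $Z$, let $\bar Z_1,\dots,\bar Z_D$ be independent, with the law of $\bar Z_k$ depending only on $Z_k$. Then the law $\bar\mu$ of $\bar Z$ satisfies $m_-(\bar\mu)\ge m_-(\mu)$ and $m_+(\bar\mu)\le m_+(\mu)$.*

**Proof.** Put $g_k=E\{f_k(\bar Z_k)\mid Z_k\}$ and $v_k=E\operatorname{Var}\{f_k(\bar Z_k)\mid Z_k\}$. Then

$$\operatorname{Var}\sum_kf_k(\bar Z_k)=\operatorname{Var}\sum_kg_k+\sum_kv_k,\qquad\operatorname{Var}f_k(\bar Z_k)=\operatorname{Var}g_k+v_k.$$

Now use $m_-(\mu)\le1\le m_+(\mu)$. ∎

We also need a tail bound. If $Z\sim\mathcal N(0,R)$ and $l\ne k$, then $Z_l$ given $Z_k=u$ is $\mathcal N(R_{kl}u,1-R_{kl}^2)$, and $|R_{kl}|\le1-\lambda_{\min}(R)$. Hence

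$$P\big(\max_l|Z_l|>t\mid Z_k=u\big)\le2D\exp\{-t^2\lambda_{\min}(R)/4\},\qquad|u|\le t. \tag{7}$$

The next lemma shows that a box can impose a prescribed correlation structure on the independent scores of one predictor. For a matrix $\Sigma$ with unit diagonal, let $N_\Sigma$ be its strictly lower triangular part, and put $T_\Sigma=-(\mathrm{Id}+N_\Sigma)^{-1}N_\Sigma^*$.

**Lemma 3.** *Let $\Sigma$ be an $L\times L$ correlation matrix with $\lambda_{\min}(\Sigma)/\lambda_{\max}(\Sigma)\ge1-\rho^2$. There is $R\in\mathcal R(2L,\rho)$ such that, over bounded boxes, $\sup_Im_+(P^I)\ge\lambda_{\max}(\Sigma)$ and $\sup_I\gamma(P^I)$ is at least the spectral radius of $T_\Sigma$.*

**Proof.** For a law with marginal densities $p_k$ and $p_{jk}$, identify $f_k$ with $f_k\sqrt{p_k}\in L_2(\mathbb R)$. The off-diagonal entries of $M$, extended by zero, become integral operators with kernels

$$(p_{jk}-p_jp_k)/\sqrt{p_jp_k}, \tag{8}$$

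taken to be zero where $p_jp_k=0$. The extension changes neither $m_+$ nor $\gamma$.

Suppose that the kernels (8) converge in $L_2(\mathbb R^2)$. Then $M$ converges in operator norm on $L_2(\mathbb R)^D$. So does $T$, which is a polynomial in $N$ and $N^*$ because $N$ is nilpotent. The limit of $T$ is compact, so its nonzero eigenvalues are isolated and persist under small perturbations. Thus $m_+$ and $\gamma$ converge.

Put $\Sigma'=\Sigma/\lambda_{\max}(\Sigma)$ and $R_{12}=(\mathrm{Id}-\Sigma')^{1/2}$, so that $\|R_{12}\|\le\rho$. The conditional covariance of the first block of scores given the second is $\Sigma'$. Take $I=[-t,t]^L\times[-a,a]^L$ and divide the second block by $a$.

As $a\to0$, the density converges uniformly on a fixed compact box to a positive limit. The limit is the product of $\mathcal N(0,\Sigma')$ conditioned on $[-t,t]^L$ and a uniform law. The kernels (8) converge uniformly, and those involving the second block tend to zero.

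Next let $t\to\infty$. The remaining kernels converge pointwise to those of $\mathcal N(0,\Sigma')$, whose marginal densities we denote by $\varphi_j,\varphi_{jk}$. By (7), for large $t$ they are dominated by

$$2\varphi_{jk}/\sqrt{\varphi_j\varphi_k}+2\sqrt{\varphi_j\varphi_k},$$

which is square integrable. Hence they converge in $L_2$.

Finally, under $\mathcal N(0,\Sigma')$ the tuples of linear functions are invariant for $M$ and $T$. On them these operators act as $\Sigma$ and $T_\Sigma$. ∎

### 5.2. Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** We construct a random variable of small variance whose conditional expectations given the single coordinates are prescribed.

Write $p=e^{-V}$ and $p_k=e^{-V_k}$. Let $g_k$ be a $C^2$ function with compact support in the interior of $I_k$, and set

$$U_k=\frac{\partial_k(g_kp)}p=g_k'-g_k\partial_kV,\qquad S_k=\frac{(g_kp_k)'}{p_k}=g_k'-g_kV_k',\qquad U=\sum_kU_k.$$

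Each integration by parts below is in a coordinate in which the integrand has compact support. The boundary of the box therefore contributes nothing. Condition (B1) justifies the use of Fubini's theorem.

Since $\int U_kp\,dx_k=0$, we have $E(U_k\mid Z_j)=0$ for $j\ne k$. For bounded $C^1$ functions $\psi$,

$$E\{\psi(Z_k)U_k\}=-E(\psi'g_k)=E(\psi S_k). \tag{9}$$

It follows that $E(U\mid Z_k)=S_k$ for every $k$.

For $j\ne k$, integration by parts in $x_j$ gives

$$E(U_jU_k)=-E(g_j\partial_jU_k)=E(g_jg_k\partial_{jk}V).$$

For $j=k$, it gives

$$EU_k^2=Eg_k'^2-E\{(g_k^2)'\partial_kV\}+E\{g_k^2(\partial_kV)^2\}=Eg_k'^2+E(g_k^2\partial_{kk}V). \tag{10}$$

With $g=(g_1(Z_1),\dots,g_D(Z_D))^\top$, we obtain

$$EU^2=\sum_kEg_k'^2+E(g^\top\nabla^2V\,g)\le\sum_k(Eg_k'^2+\beta_kEg_k^2).$$

The univariate version of (10) yields $ES_k^2\ge Eg_k'^2+\alpha_kEg_k^2$. Choosing $\psi'=g_k$ in (9), and using $ES_k=0$ and (B2), we get $Eg_k^2\le(c_kEg_k^2)^{1/2}(ES_k^2)^{1/2}$. Thus $Eg_k^2\le c_kES_k^2$, and

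$$EU^2\le\sum_kb_kES_k^2,\qquad b_k=1+(\beta_k-\alpha_k)c_k.$$

Consequently,

$$Ef_+^2\ge2E(f_+U)-EU^2\ge\sum_k\{2E(f_kS_k)-b_kES_k^2\}. \tag{11}$$

The functions $S_k$ are dense among the centered functions in $L_2(p_k)$. Indeed, $g_kp_k$ ranges over all compactly supported $C^2$ functions on the interior of $I_k$. A function orthogonal to every $S_k$ therefore has distributional derivative zero, and is constant because $I_k$ is an interval. Letting $S_k\to f_k/b_k$ in (11) completes the proof. ∎

**Proof of Theorem 1(i).** For necessity, take linear $f_k$ and let bounded boxes increase to $\mathbb R^D$.

For sufficiency, we may assume that all $\theta_k$ are positive. Otherwise replace $\theta_k$ by $(1-\epsilon)\theta_k+\epsilon\lambda_{\min}(R)$ and let $\epsilon\to0$. Then $\nabla^2V=R^{-1}\preceq\operatorname{diag}(1/\theta_k)$, so (B1) holds with $\beta_k=1/\theta_k\ge1$. On $I_k$,

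$$p_k^I(u)\propto e^{-u^2/2}\,P(Z_l\in I_l\text{ for all }l\ne k\mid Z_k=u).$$

The second factor is smooth and positive. It is log-concave by Prékopa's theorem [16] that marginals of log-concave functions are log-concave. Hence $V_k''\ge1$.

The Brascamp–Lieb inequality $\operatorname{Var}\psi\le E(\psi'^2/V_k'')$ [3] now gives (B2) with $\alpha_k=c_k=1$. Proposition 1 becomes (3). ∎

**Proof of Theorem 1(ii).** Let $\chi_k$ be smooth and convex, zero on $I_k$ and positive elsewhere. For $t>0$, take expectations under the law on $\mathbb R^D$ with density proportional to $e^{-W}$, where

$$W(x)=\tfrac12x^\top R^{-1}x+t\sum_k\chi_k(x_k).$$

Write $\kappa=\kappa(R)\ge1$. The diagonal part of $R^{-1}$ is at most $\kappa R^{-1}$ in the matrix order, so $\operatorname{diag}(\partial_{kk}W)\preceq\kappa\nabla^2W$.

For $u\in C_c^\infty(\mathbb R^D)$, put $\mathcal L_ku=\partial_{kk}u-\partial_kW\,\partial_ku$ and $\mathcal L=\sum_k\mathcal L_k$. Integration by parts gives

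$$\sum_kE(\mathcal L_ku)^2=\sum_kE\{(\partial_{kk}u)^2+\partial_{kk}W(\partial_ku)^2\}\le\kappa E\Big\{\sum_{j,k}(\partial_{jk}u)^2+\nabla u^\top\nabla^2W\,\nabla u\Big\}=\kappa E(\mathcal Lu)^2.$$

The function $\mathcal L_ku$ is orthogonal to all functions not depending on $x_k$. For centered $f_k$, therefore,

$$E(f_+\mathcal Lu)=\sum_kE(f_k\mathcal L_ku)\le\|f\|\{\kappa E(\mathcal Lu)^2\}^{1/2}.$$

The functions $\mathcal Lu$ are dense among the centered functions in $L_2(e^{-W})$ [6]. Hence $\operatorname{Var}f_+\le\kappa\sum_k\operatorname{Var}f_k$.

As $t\to\infty$, the law converges to $P^I$ in total variation. This proves the claim for bounded $f_k$, and the general case follows by approximation. ∎

### 5.3. Proof of Theorem 2

Part (i) follows from Theorem 1 and Lemma 1. Together with (4) and $1-\gamma\ge(1-\|T\|^2)/2$, it gives the lower bound on $1-\Gamma$ in (ii).

*The whole space.* The scores of each predictor are independent. Thus $N$ has a single nonzero block $Q$, and

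$$M=\begin{pmatrix}\mathrm{Id}&Q^*\\Q&\mathrm{Id}\end{pmatrix},\qquad T=\begin{pmatrix}0&-Q^*\\0&QQ^*\end{pmatrix}.$$

Hence $\gamma=\|Q\|^2=(1-m_-)^2\le\rho^2$.

*An approximate slow eigenvector.* We first work with complex $L\times L$ matrices, for large $L$. Put

$$\epsilon=\rho^2/10,\qquad B=\lfloor L^{1/3}\rfloor,\qquad y=\epsilon\sum_{l=1}^B\frac1l,\qquad\tau=\frac{\mathrm iy}{1+\mathrm iy}.$$

Then $y\asymp\rho^2\log L$ and $1-|\tau|^2=1/(1+y^2)$. We take $L$ so large that $y\ge1$.

For a Hermitian matrix $H$ with zero diagonal, define

$$\Phi(H)_j=\sum_{k>j}H_{jk}+\tau\sum_{k<j}H_{jk}.$$

The vector $\mathbf 1$ of ones is an eigenvector of $T_{\mathrm{Id}+H}$ with eigenvalue $\tau$ exactly when $\Phi(H)=-\tau\mathbf 1$.

Let $H^0_{jk}=\mathrm i\epsilon/(j-k)$ for $0<|j-k|\le B$, and let the other entries be zero. The norm of a Toeplitz matrix is at most the supremum of the modulus of its symbol, so

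$$\|H^0\|\le2\epsilon\sup_x\Big|\sum_{l=1}^B\frac{\sin lx}l\Big|\le4\epsilon.$$

In the middle rows $B<j\le L-B$, we have $\Phi(H^0)_j=-\mathrm iy+\tau\mathrm iy=-\tau$. In the other $2B$ rows, the residual $r_j=\Phi(H^0)_j+\tau$ has modulus at most $2y$.

*Removal of the residuals.* Fix $j<k<l$. Suppose that the only nonzero entries of $H$ above the diagonal are $H_{jk}=z_1$, $H_{jl}=z_2$ and $H_{kl}=z_3$. Then $\Phi(H)$ vanishes outside rows $j,k,l$, where it equals

$$z_1+z_2,\qquad z_3+\tau\bar z_1,\qquad\tau(\bar z_2+\bar z_3).$$

Any prescribed values $s_1,s_2,s_3$ are obtained by solving

$$z_1+\tau\bar z_1=s_1+s_2-\overline{s_3/\tau},\qquad z_2=s_1-z_1,\qquad z_3=s_2-\tau\bar z_1.$$

Since $|z+\tau\bar z|\ge(1-|\tau|)|z|$, the solution exists, and its entries have modulus at most $Cy^2\max(|s_1|,|s_2|,|s_3|)$ for an absolute constant $C$.

Choose $J=\lfloor(L-2B)/2\rfloor$ disjoint pairs of middle rows. For each of the $2B$ other rows $j$ and each pair, apply this construction with the value $-r_j/J$ in row $j$ and zero in the rows of the pair. Let $H^1$ be the sum of all these matrices. As $\Phi$ is additive, $\Phi(H^0+H^1)=-\tau\mathbf 1$.

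For fixed $j$, the $J$ matrices have disjoint supports and entries of order $y^3/J$. The Frobenius norm of $H^1$ is therefore $O(By^3J^{-1/2})$, which tends to zero. For large $L$ we have $\|H^0+H^1\|\le5\epsilon$.

*Realization by a box.* Replace each entry $a+\mathrm ib$ of $\mathrm{Id}+H^0+H^1$ by the block $\left(\begin{smallmatrix}a&-b\\b&a\end{smallmatrix}\right)$. This gives a real $2L\times2L$ correlation matrix $\Sigma$ with

$$\frac{\lambda_{\min}(\Sigma)}{\lambda_{\max}(\Sigma)}\ge\frac{1-5\epsilon}{1+5\epsilon}\ge1-\rho^2.$$

Its diagonal blocks are identity matrices, so the replacement respects strictly lower triangular parts. Hence $\tau$ is an eigenvalue of $T_\Sigma$. By Lemma 3,

$$1-\Gamma(4L,\rho)\le1-|\tau|\le1/(1+y^2).$$

Adding an independent score does not change $\gamma$, so $\Gamma$ is nondecreasing in $D$. This proves (ii) for large $D$, and enlarging $C_\rho$ covers the remaining values.

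*Proof of* (iii). The upper bound follows from Theorem 1(ii) and (4). For the lower bound, apply Lemma 3 to the $L\times L$ matrix $\Sigma=(1-b)\mathrm{Id}+b\mathbf 1\mathbf 1^\top$, with $b$ determined by $(1-b)/(1-b+Lb)=1-\rho^2$. As $L\to\infty$, we have $b\to0$ and $\lambda_{\max}(\Sigma)\to1/(1-\rho^2)$. ∎

**Remark.** Keep the matrix $R$ constructed for (ii), but take $I=\mathbb R^{2L}\times[-a,a]^{2L}$ with $a$ fixed. Under $P^I$, the scores of the second predictor are independent, with a common variance $v<1$ depending only on $a$. Those of the first have covariance $v\,\mathrm{Id}+(1-v)\Sigma'$, with $\Sigma'$ as in Lemma 3. Compressing $N$ to linear functions of the first block gives, for large $L$,

$$\|N\|\ge\tfrac12(1-v)\|N_\Sigma\|\ge\tfrac14(1-v)y.$$

By (6), $1-\|T\|^2=O((\log D)^{-2})$ for this box as well.

### 5.4. Proof of Theorem 3

Constants $C$ may change from line to line and depend only on $\lambda_0$ and $K$. Put $\epsilon=(D+h^{-1})\delta$ and $q=q(R)<1$. The condition $\eta\le1$ implies $\delta\le h$ and $D,w,h^{-1}\le\sqrt n$.

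Let $\omega^*$ be (2) with $Z^i$ in place of $\hat Z^i$. Put $\omega=E\omega^*$ and $\omega_0=\int\omega$, and denote marginals by subscripts. The density $\omega/\omega_0$ arises from $P^I$ as in Lemma 2. It therefore has $m_-\ge\lambda_{\min}(R)$ and $m_+\le\kappa(R)$, so no smoothing bias enters the argument.

The denominator of $K_k$ lies in $[h/2,h]$. Hence, on $I_k\times I_k$, we have $K_k(u,v)\le Ch^{-1}\mathbb I(|u-v|\le h)$, and $K_k$ is Lipschitz with constant $Ch^{-2}$. Moreover, $\omega_k\ge q/2$ on $I_k$.

*Sampling error.* All marginal densities of $Z$ of dimension at most three are bounded by $C$. The summands of $\omega^*_{jk}(u,v)$ are thus bounded by $Ch^{-2}$ and have variance at most $Ch^{-2}$. Apply Bernstein's inequality on a grid of mesh $n^{-3}$, which has polynomially many points, and use the Lipschitz bound between grid points. With probability at least $1-1/(2n)$,

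$$\max_{j\ne k}\sup|\omega^*_{jk}-\omega_{jk}|\le C\delta/h.$$

*Errors in the predictors.* Let $\mathcal S$ be the set of points having some coordinate $x_l$ within $\delta$ of an endpoint of $I_l$. Let $\mathcal Q$ be a set of the form $\{|x_j-u|\le3h,\ |x_k-v|\le3h\}$, with $(u,v)$ a grid point. Then

$$P(Z\in\mathcal Q)\le Ch^2,\qquad P(Z\in\mathcal Q\cap\mathcal S)\le C(h\delta+Dh^2\delta)=Ch^2\epsilon.$$

Since $\log n/n\le h\delta$, Bernstein's inequality gives the same bounds for all the corresponding empirical frequencies, with probability at least $1-1/(2n)$.

At a given argument, a subject contributes to $\hat\omega_{jk}-\omega^*_{jk}$ only if $Z^i$ lies in the set $\mathcal Q$ of the nearest grid point. If both $Z^i$ and $\hat Z^i$ lie in $I$, the contribution is at most $C\delta/(nh^3)$. If exactly one does, then $Z^i\in\mathcal S$, and the contribution is at most $C/(nh^2)$. Thus, with probability at least $1-1/n$ and for all admissible proxies,

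$$\max_{j\ne k}\sup|\hat\omega_{jk}-\omega_{jk}|\le C\epsilon,\qquad\max_k\sup|\hat\omega_k-\omega_k|\le Cw\epsilon. \tag{12}$$

The second bound follows by integrating the first.

*Comparison of quadratic forms.* Let $f\in\mathcal H(\hat P^I)$ and $A=\sum_k\int f_k^2\omega_k$. We have $(\sum_k\int|f_k|)^2\le2DwA/q$. By (12), there is $\eta'=C\eta$, which we may assume is at most $1/2$, such that

$$|\hat\omega_k-\omega_k|\le\frac{\eta'}D\omega_k,\qquad\Big|\int f_+^2(\hat\omega-\omega)\Big|\le\eta'A. \tag{13}$$

The first bound does not involve $f$, and shows in particular that $\hat P^I$ is well defined.

Since $\int f_k\hat\omega_k=0$, the means $\bar f_k=\int f_k\omega_k/\omega_0$ satisfy $\omega_0\bar f_k^2\le(\eta'/D)^2\int f_k^2\omega_k$. Both $\omega_0\sum_k\bar f_k^2$ and $\omega_0(\sum_k\bar f_k)^2$ are therefore at most $\eta'^2A$. It follows that

$$\lambda_{\min}(R)(1-\eta'^2)A\le\int f_+^2\omega\le\{\kappa(R)+\eta'^2\}A.$$

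Combining this with (13), we obtain

$$\lambda_{\min}(R)-2\eta'\le\frac{\int f_+^2\hat\omega}{\sum_k\int f_k^2\hat\omega_k}\le(1+6\eta')\kappa(R).$$

This is (5). ∎

### 5.5. Proof of Theorem 4

Let $\hat{\mathbf Z}$ be the $n\times D$ matrix of standardized empirical scores. Let $O$ be an orthogonal $n\times n$ matrix with $O\mathbf 1=\mathbf 1$. Replacing the $i$th subject's curves $X^i$ by $\sum_lO_{il}X^l$ preserves the law of the Gaussian sample. It leaves all sample covariance surfaces unchanged, and it maps $\hat{\mathbf Z}$ to $O\hat{\mathbf Z}$. Hence, given $\mathcal C$ and when $\hat R$ is nonsingular,

$$F=n^{-1/2}\hat{\mathbf Z}\hat R^{-1/2}$$

is uniformly distributed over the orthonormal $D$-frames in $\mathbf 1^\perp$.

Enlarge the probability space. Independently of each other and of the data, take $nS$ to be a $D\times D$ standard Wishart matrix with $n-1$ degrees of freedom, and $g\sim\mathcal N(0,n^{-1}\mathrm{Id})$. By the polar decomposition of a centered Gaussian matrix, $\sqrt nFS^{1/2}+\mathbf 1g^\top$ has independent standard normal entries given $\mathcal C$. The rows of

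$$\mathbf Z'=(\sqrt nFS^{1/2}+\mathbf 1g^\top)\hat R^{1/2}$$

are thus conditionally independent $\mathcal N(0,\hat R)$ vectors. Furthermore,

$$\mathbf Z'-\hat{\mathbf Z}=\sqrt nF(S^{1/2}-\mathrm{Id})\hat R^{1/2}+\mathbf 1g^\top\hat R^{1/2}.$$

The singular values of an $(n-1)\times D$ standard Gaussian matrix lie within $\sqrt D+x$ of $\sqrt{n-1}$ with probability at least $1-2e^{-x^2/2}$ [7]. Hence $\|S^{1/2}-\mathrm{Id}\|\le C\{(D+\log n)/n\}^{1/2}$, except with probability $1/(3n)$.

For a fixed unit vector $b$, the vector $Fb$ is uniform on the unit sphere of $\mathbf 1^\perp$. Each coordinate of $\sqrt nFb$ is therefore sub-Gaussian with an absolute constant. The columns of $\hat R^{1/2}$ are unit vectors. Conditioning on $S$ and taking a union bound over the $nD$ entries, we find that

$$\max_{i,k}|Z'^{\,i}_k-\hat Z^i_k|\le C\Big\{\frac{(D+\log n)\log n}n\Big\}^{1/2}\le C_1(D/n)^{1/2}\log n$$

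with conditional probability at least $1-1/n$, where $C_1\ge1$ is absolute.

It remains to apply Theorem 3 conditionally on $\mathcal C$, to the sample $\mathbf Z'$ with proxies $\hat{\mathbf Z}$ and $\delta=C_1(D/n)^{1/2}\log n$. ∎
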